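# Semidefinite Complementarity Problems with the P-Property Are PPAD-Hard, Even for Stable Lyapunov and Stein Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that approximately solving the semidefinite complementarity problem for a stable Lyapunov or Stein map is PPAD-complete. For affine maps with the order P-property, hardness holds at constant accuracy, with constant conditioning, and arbitrarily close to monotonicity. For nonlinear Lipschitz maps of this kind, exponentially many function evaluations are necessary. We also show that every merit function depending continuously on the data has spurious local minimizers for a nonmonotone Lyapunov map and a suitable constant term, and that a feasible Fischer–Burmeister trust-region method can fail on a strongly monotone problem. Hardness under the Cartesian P-property or global unique solvability is not claimed.

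## 1. Introduction

Let $S^n$ be the space of real symmetric matrices of order $n$, with $\langle X,Y\rangle=\operatorname{tr}XY$. Given $F:S^n\to S^n$, the semidefinite complementarity problem SDCP($F$) asks for $X$ such that

$$X\succeq0,\qquad F(X)\succeq0,\qquad \langle X,F(X)\rangle=0. \tag{1}$$

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $[\cdot]_+$ for projection onto the semidefinite cone $S^n_+$ or, for vectors, onto the orthant. Also, $|X|=(X^2)^{1/2}$ and $X\circ Y=(XY+YX)/2$. The solutions of (1) are the zeros of

$$R(X):=X-[X-F(X)]_+=F(X)-[F(X)-X]_+ . \tag{2}$$

We call $X$ an *$\varepsilon$-solution* if $\|R(X)\|\le\varepsilon$.

Monotone problems can be treated by interior point methods [2] and merit functions [3]. On the orthant, much less than monotonicity is needed. Stationary points of the Fischer–Burmeister merit function are solutions for every $P_0$-function [4]. Problems with a nonsingular M-matrix are solved by at most $n$ pivots [5]. If

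$$\max_i x_i(Mx)_i\ge\alpha\|x\|_\infty^2\quad\text{for all }x, \tag{3}$$

then $M$ is a $P_*(\kappa)$-matrix with $\kappa=n\|M\|_\infty/(4\alpha)$, and the problem is solvable in time polynomial in $\kappa$ and the input length [6].

The paper [1], our starting point, asserts convergence of a smoothing trust-region method for SDCP($F$) under a $P_0$ hypothesis. We ask whether any method can make efficient use of such a hypothesis on the semidefinite cone.

Three standard versions of the P-property come from [7–10]. For $X\ne X'$ put $U=X-X'$ and $V=F(X)-F(X')$. The map $F$ has the *P-property* if $UV=VU\preceq0$ never holds, the *Jordan P-property* if $U\circ V\preceq0$ never holds, and the *order P-property* if

$$-|U-V|\preceq U+V\preceq|U-V| \tag{4}$$

never holds. Each property implies the preceding one, and on diagonal matrices all three give the usual P-functions. In analogy with (3), $F$ has *modulus* $\alpha$ if always $\lambda_{\max}(U\circ V)\ge\alpha\|U\|^2$.

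The motivating examples of this theory are the Lyapunov and Stein maps

$$L_A(X)=AX+XA^T,\qquad S_A(X)=X-AXA^T. \tag{5}$$

We call $L_A$ *stable* if the eigenvalues of $A$ have positive real parts, and $S_A$ *stable* if they lie in the open unit disc. Gowda and Song [7] and Gowda and Parthasarathy [8] showed that stability is equivalent to the P-property and to solvability for every constant term. Stable maps are semidefinite counterparts of nonsingular M-matrices [11].

The P-property is known not to imply uniqueness [7], and convergence theory has been developed under other conditions, such as the Cartesian P-property [12] and uniform nonsingularity [13]. We know of no earlier hardness result for solving problems with the three properties above.

We show that these problems are PPAD-hard, that is, as hard as approximating general Brouwer fixed points [14].

* Approximate solution is PPAD-complete for stable Lyapunov maps and for stable Stein maps (Theorem 10).
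* It is PPAD-hard at constant accuracy for affine order-P maps with constant norm and constant modulus, arbitrarily close to monotone maps. For nonlinear Lipschitz maps with these properties, $2^{\Omega(n)}$ evaluations are necessary, unconditionally (Theorem 11).

Thus neither of the polynomial results [5, 6] extends in this way unless all of PPAD is solvable in polynomial time. Even the unrestricted P-matrix problem lies in PPAD ∩ PLS [15], so it cannot be PPAD-hard unless PPAD ⊆ PLS.

Section 2 presents two constructions, and Section 3 derives the complexity results. Section 4 treats merit functions, including a strongly monotone counterexample to Theorem 11 and Corollary 12 of [1]. Section 5 concludes.

## 2. The Constructions

Call a nonzero $m\times m$ matrix $M$ *admissible* if its entries are even nonnegative integers, its row sums are at most 8, and its column sums are at most 10. Section 3 shows that it is PPAD-hard to find $y$ with

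$$y\ge0,\qquad \|y-[\mathbf 1-My]_+\|_\infty\le1/20. \tag{6}$$

Our first construction places $M$ in a corner of the inverse of a stable map. It uses two familiar devices from systems theory, the shift-register realization of an impulse response and the Cayley transform.

**Construction 1** (Lyapunov and Stein instances).

(S0) Write $M$ in the Stein case, or $M/2$ in the Lyapunov case, as a sum $W_1+\dots+W_p$ of matrices of the form $e_ie_j^T$. Put $n=m(2p+1)$, and let $E_0,\dots,E_{2p}$ be the $n\times m$ block columns of $I_n$.

(S1) Set

$$N=\sum_{j=0}^{2p-1}E_{j+1}E_j^T,\qquad D=\sum_{k=1}^pE_0W_kE_{2k}^T,\qquad B=(I+D)N(I-D).$$

(S2) In the Stein case put $L=S_B$. In the Lyapunov case put $L=L_A$, where $A=\frac12(I-B)(I+B)^{-1}$.

(S3) Set

$$\varepsilon=10^{-7}n^{-5},\qquad C=-E_0E_0^T+\varepsilon^{-2}(I-E_0E_0^T),\qquad F(X)=L(X-C).$$

**Lemma 2.** *The matrix $B$ is nilpotent and all eigenvalues of $A$ equal $1/2$. In both cases $T:=L^{-1}$ has norm at most $\Lambda:=1024n$ with respect to either matrix norm, and*

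$$\langle Y,T(Y)\rangle\ge(\operatorname{tr}Y)^2/n^2\qquad(Y\succeq0), \tag{7}$$

$$E_0^T\,T(E_0ZE_0^T)\,E_0=Z+\operatorname{Diag}(M\operatorname{diag}Z)\qquad(Z\in S^m). \tag{8}$$

*Proof.* Since $D^2=0$, we have $B^j=(I+D)N^j(I-D)$. Hence $B^{2p+1}=0$, which gives the spectral assertions. The matrix $\sum_kW_kW_k^T$ is diagonal with entries at most 8. Thus $\|D\|\le3$ and $\|B^j\|\le16$.

The identity $L_A((I+B)Z(I+B)^T)=Z-BZB^T$ shows that in both cases

$$T(Y)=\sum_{j=0}^{2p}G_jYG_j^T,$$

with $G_j=B^j$ in the Stein case and $G_j=B^j+B^{j+1}$ in the Lyapunov case. The norm bound follows from $\|G_j\|\le32$.

We have $I=G_0$ in the first case and $I=\sum_j(-1)^jG_j$ in the second. The Cauchy–Schwarz inequality therefore gives

$$\langle Y,T(Y)\rangle=\sum_j\|Y^{1/2}G_jY^{1/2}\|_F^2\ge\|Y\|_F^2/n,$$

which implies (7).

Finally, $DE_0=0$. Hence $E_0^TB^jE_0$ equals $I$ for $j=0$, equals $W_k$ for $j=2k$ with $1\le k\le p$, and vanishes otherwise. Among the matrices $E_0^TG_jE_0$, the identity thus occurs once, and each $W_k$ occurs once in the Stein case and twice in the Lyapunov case. For $W=e_ie_j^T$ we have $WZW^T=Z_{jj}e_ie_i^T$. This proves (8). ∎

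**Lemma 3.** *If $X$ is an $\varepsilon$-solution of the problem in Construction 1, then $[\operatorname{diag}(E_0^TF(X)E_0)]_+$ satisfies (6).*

*Proof.* Put $R=R(X)$, $\hat X=X-R$ and $Y=F(X)-R$. By (2), $\hat X$ and $Y$ are positive semidefinite and orthogonal. Moreover,

$$\hat X=C+T(Y)+\Delta,\qquad \Delta:=T(R)-R,\qquad\|\Delta\|\le2\Lambda\varepsilon\le1. \tag{9}$$

Let $Z=E_0^TYE_0$, $\tau=\operatorname{tr}Y$ and $\tau_1=\tau-\operatorname{tr}Z\ge0$. Orthogonality reads

$$\langle Y,T(Y)\rangle-\operatorname{tr}Z+\varepsilon^{-2}\tau_1+\langle\Delta,Y\rangle=0. \tag{10}$$

By (7), $\tau^2/n^2+\varepsilon^{-2}\tau_1\le2\tau$. Thus $\tau\le2n^2$ and $\tau_1\le n^2\varepsilon^2$. For $Y_0=E_0ZE_0^T$, the inequalities $Y_{ij}^2\le Y_{ii}Y_{jj}$ give

$$\|Y-Y_0\|_F\le\sqrt{2\tau\tau_1}\le2n^2\varepsilon. \tag{11}$$

Set $y=\operatorname{diag}Z\ge0$ and $w=y+My-\mathbf 1$. The diagonal of $\hat X$ is nonnegative, so (8), (9) and (11) yield

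$$w_i\ge-4\Lambda n^2\varepsilon\ge-0.001.$$

By (8), (10) and (11),

$$y^Tw\le\langle Y_0,T(Y_0)\rangle-\operatorname{tr}Z\le2\Lambda\tau\|Y-Y_0\|_F+2\Lambda\varepsilon\tau\le6\Lambda n^2\varepsilon\tau.$$

Consequently,

$$y_iw_i=y^Tw-\sum_{j\ne i}y_jw_j\le10\Lambda n^2\varepsilon\tau\le0.002048.$$

It follows that $|\min(y_i,w_i)|\le0.046$. This minimum is the $i$th component of $y-[\mathbf 1-My]_+$. The vector in the statement is within $\varepsilon$ of $y$ in each component, so its residual is at most $0.046+9\varepsilon<1/20$. ∎

The second construction uses a monotone problem of order two that computes square roots. Write a matrix in $S^2$ as

$$(x,\xi):=\begin{pmatrix}x+\operatorname{Re}\xi&\operatorname{Im}\xi\\ \operatorname{Im}\xi&x-\operatorname{Re}\xi\end{pmatrix},\qquad x\in\mathbb R,\ \xi\in\mathbb C.$$

Its eigenvalues are $x\pm|\xi|$, and $(x,\xi)\circ(y,\eta)=(xy+\operatorname{Re}\bar\xi\eta,\ x\eta+y\xi)$. Define

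$$J(x,\xi):=(x,\ 2x+(1+2\mathrm i)\xi),\qquad Q(a,b):=(b-2a,\ b). \tag{12}$$

Monotone maps with the P-property, and the failure of Lipschitz dependence of their solutions on the data, are discussed in [9]. We need the following explicit instance.

**Lemma 4.**

(i) *$J$ is monotone and has the order P-property. For each $Q\in S^2$, SDCP($J+Q$) has at most one solution.*

(ii) *If $0\le a\le b$ and $b>0$, then SDCP($J+Q(a,b)$) has a solution $(x,\xi)$ with $x=a+\sqrt{ab}$.*

(iii) *There is an absolute constant $\delta_0\in(0,1]$ with the following property. If $H\in\{\mathrm{id},J\}$, $0\ne U\in S^2$ and $\|V-H(U)\|\le\delta_0\|U\|$, then (4) fails and $\lambda_{\max}(U\circ V)\ge\delta_0\|U\|^2$.*

*Proof.* (i) For $U=(x,\xi)$ we have $\langle U,J(U)\rangle=2|x+\xi|^2$. If this vanishes, then $U\circ J(U)=(0,-2\mathrm ix^2)$. Hence

$$U\circ J(U)=0\ \Longrightarrow\ U=0. \tag{13}$$

Suppose that (4) holds with $V=J(U)$. The positive semidefinite matrices $P_\pm=|U-V|\pm(U+V)$ satisfy $P_+\circ P_-=-4\,U\circ V$. Taking traces and using monotonicity gives $P_+P_-=0$. Thus $U=0$ by (13).

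If $X,X'$ are solutions with function values $Y,Y'$, monotonicity gives $\langle X,Y'\rangle=\langle X',Y\rangle=0$. Then $(X-X')(Y-Y')=0$, and (13) gives $X=X'$.

(ii) Put

$$x=a+\sqrt{ab},\qquad y=x+b-2a\ge0,\qquad\zeta=\sqrt a+\sqrt b+\mathrm i\sqrt a,\qquad u=-\bar\zeta/\zeta.$$

Then $|u|=1$, $2x+b=|\zeta|^2$ and $y+(1+2\mathrm i)x=\zeta^2$. Hence $J(x,xu)+Q(a,b)=(y,-yu)$. The matrices $(x,xu)$ and $(y,-yu)$ are positive semidefinite and orthogonal.

(iii) Both maps have the order P-property, and hence the Jordan P-property. The pairs satisfying (4) form a closed cone. The claim follows by homogeneity and compactness of the unit sphere. ∎

Let $\pi(s)=[s]_+-[s-1]_+$ be truncation to $[0,1]$, applied componentwise. Let $g:\mathbb R^{2m}\to\mathbb R^m$ be $\lambda$-Lipschitz in the maximum norm, with $\lambda\ge1$. We encode the equation

$$v=\pi\big(g(v,\sqrt v)\big),\qquad v\in[0,1]^m. \tag{14}$$

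The idea is that $b$ in Lemma 4 enters only the constant term. A large $b$ amplifies weak signals between blocks, while the P-properties do not depend on $b$.

**Construction 5** (nearly monotone instances).

(S0) Given $\delta\in(0,\delta_0]$, put $d=1/\lceil16\lambda/\delta\rceil$ and $n=8m$. Denote the $4m$ diagonal blocks of order two of $X\in S^n$ by $X_{jk}=(x_{jk},\xi_{jk})$, where $1\le j\le m$ and $1\le k\le4$.

(S1) Define the affine functions

$$\begin{aligned}a_j&=2d\operatorname{Re}\xi_{j1},& t_j&=d(x_{j2}-a_j),\\ t_j'&=d(x_{j3}-d^2+a_j),\qquad& z_j&=1-2(x_{j4}-\operatorname{Re}\xi_{j4}),\end{aligned}$$

and put $s=g(z,t)$.

(S2) Define the diagonal blocks of $F(X)$ by

$$\begin{aligned}F_{j1}&=X_{j1}-d\operatorname{Diag}(s_j,s_j-1),& F_{j2}&=J(X_{j2})+Q(a_j,d^{-4}),\\ F_{j3}&=J(X_{j3})+Q(d^2-a_j,d^{-4}),\qquad& F_{j4}&=X_{j4}-(t_j,\ t_j+\mathrm it_j').\end{aligned} \tag{15}$$

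(S3) Outside these blocks, let $F(X)$ agree with $X$.

**Lemma 6.** *The map $F$ has the order P-property and modulus $\alpha:=\delta_0/36$. In the spectral norm it is 4-Lipschitz and differs from a monotone linear map by a $\delta$-Lipschitz map. If $g$ is also $\lambda$-Lipschitz in the Euclidean norm, then $F+\delta\,\mathrm{id}$ is monotone.*

*Proof.* Write $F=L_0+E$, where $E$ is block diagonal and consists of the second terms in (15). The linear map $L_0$ is monotone by Lemma 4.

Let $U=X-X'\ne0$, $V=F(X)-F(X')$, $h_j=\max_k\|U_{jk}\|$ and $h=\max_jh_j$. Between $X$ and $X'$, the quantities $a_j,t_j,t_j',z_j$ change by at most $2dh_j$, $3dh_j$, $3dh_j$, $2h_j$, respectively. The four blocks of $E$ therefore change by at most $3\lambda dh$, $4dh_j$, $4dh_j$, $9dh_j$. Thus

$$\|E(X)-E(X')\|\le\delta h. \tag{16}$$

Under the Euclidean assumption, the same estimates give

$$\|E(X)-E(X')\|_F^2\le2d^2(13\lambda^2+113)\sum_jh_j^2\le\delta^2\|U\|_F^2,$$

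which proves the last assertion.

The matrix $U-V$ is block diagonal. Since $J-\mathrm{id}$ has norm at most 2, we get $\|U-V\|\le3h$, and so $\|V\|\le4\|U\|$.

If $h=0$, then $V=U$ and the remaining claims are immediate. Otherwise choose a block $\nu$ with $\|U_\nu\|=h$. By (16), Lemma 4(iii) applies to $(U_\nu,V_\nu)$. Because $U-V$ is block diagonal, (4) for $(U,V)$ would imply (4) for this block. Hence (4) fails.

Finally, $U\circ V=U^2-U\circ(U-V)$, and its block $\nu$ dominates $U_\nu\circ V_\nu$. Therefore

$$\lambda_{\max}(U\circ V)\ge\max\{\delta_0h^2,\ \|U\|^2-3h\|U\|\}\ge\alpha\|U\|^2,$$

as is seen by comparing $h$ with $\|U\|/6$. ∎

**Lemma 7.**

(i) *The affine map $X\mapsto z$ is a bijection from the solutions of SDCP($F$) onto those of (14). At a solution, $t=\sqrt z$.*

(ii) *For each $\eta>0$ there is $\varepsilon>0$, depending only on $d$ and $\eta$, such that at every $\varepsilon$-solution the vector $v=\pi(s)$ satisfies*

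$$\|v-\pi(g(v,\sqrt v))\|_\infty\le\lambda\eta.$$

*Proof.* The matrix $X-F(X)$ is block diagonal. Hence $R(X)$ agrees with $X$ outside the diagonal blocks, and its diagonal blocks are the residuals of the individual problems in (15).

(i) Let $X$ be a solution, necessarily block diagonal, and put $v=\pi(s)$. The first block is $X_{j1}=d\operatorname{Diag}([s_j]_+,[s_j-1]_+)$, so $a_j=d^2v_j$. Lemma 4 determines the next two blocks and gives $t_j=\sqrt{v_j}$ and $t_j'=\sqrt{1-v_j}$. Thus $|t_j+\mathrm it_j'|=1$, and

$$X_{j4}=[(t_j,\ t_j+\mathrm it_j')]_+=\tfrac12(1+t_j)\,(1,\ t_j+\mathrm it_j').$$

It follows that $z_j=t_j^2=v_j$. So $z$ solves (14) and determines every block. Conversely, given a solution $v$ of (14), these formulas with $s=g(v,\sqrt v)$ define a solution $X$.

(ii) It suffices to show that $|z_j-v_j|$ and $|t_j-\sqrt{v_j}|$ tend to zero with $\varepsilon$, uniformly in $m$, $g$ and $j$. Otherwise there is a sequence of quadruples of blocks whose residuals tend to zero while these errors do not. We may assume that $v_j\to v_*$. The first block gives $a_j\to d^2v_*$.

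Consider the second or third block, with constant term $Q$ and residual $R$. Subtracting $R$ from that block gives an exact solution $\hat X$ for the constant term $Q'=Q+J(R)-R$. Then $\hat X\circ J(\hat X)=-\hat X\circ Q'$, and Lemma 4(iii) yields $\delta_0\|\hat X\|\le\|Q'\|$.

These blocks are therefore bounded, and their accumulation points solve the limiting problems. By Lemma 4, $t_j\to\sqrt{v_*}$ and $t_j'\to\sqrt{1-v_*}$. Continuity of the projection in the fourth block gives $z_j\to v_*$, a contradiction. ∎

## 3. Complexity Analysis

An instance of Pure-Circuit is a set of nodes, each of which is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ subject to two rules.

* A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and it is 0 if some input is 1.
* A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

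We use the following known results.

**Lemma 8.**

(i) (see [16]) *Pure-Circuit is PPAD-complete.*

(ii) (see [14, 17]) *Consider self-maps of a cube that can be evaluated to $k$ bits in time polynomial in $k$ and the input length, and whose Lipschitz constants are at most exponential in a polynomial of the input length. Finding a point moved by at most a given $\varepsilon>0$ is in PPAD.*

(iii) (see [18], and [19] for randomized algorithms) *There are constants $\lambda_*\ge1$ and $\eta_*>0$ such that $2^{\Omega(m)}$ evaluations are needed to find, with probability $2/3$, a point with $\|v-f(v)\|_\infty\le\eta_*$ for self-maps $f$ of $[0,1]^m$ that are $\lambda_*$-Lipschitz in the maximum norm.*

**Lemma 9.** *Problem (6) is PPAD-hard for admissible $M$.*

*Proof.* We reduce from Pure-Circuit. By copying values through trees of PURIFY gates, we may assume that each node is an input of at most one gate.

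For a NOR gate with inputs $u,v$ and output $w$, use the equation $y_w=[1-2y_u-2y_v]_+$. For a PURIFY gate with input $u$ and outputs $v,w$, add two variables and use

$$y_a=[1-2y_u]_+,\quad y_v=[1-2y_a]_+,\qquad y_b=[1-8y_u]_+,\quad y_w=[1-2y_b]_+.$$

The resulting matrix is admissible. Given $y$ satisfying (6), read components at most $1/20$ as 0, components at least $1/2$ as 1, and all others as $\bot$.

At a NOR gate, two inputs equal to 0 give $y_w\ge3/4$, and an input equal to 1 gives $y_w\le1/20$. At a PURIFY gate,

$$\begin{aligned}y_u\le1/8&\ \Rightarrow\ y_a\ge0.7\ \Rightarrow\ v=0,& y_u\ge1/8&\ \Rightarrow\ y_b\le0.05\ \Rightarrow\ w=1,\\ y_u\le1/20&\ \Rightarrow\ y_b\ge0.55\ \Rightarrow\ w=0,\qquad& y_u\ge1/2&\ \Rightarrow\ y_a\le0.05\ \Rightarrow\ v=1.\end{aligned}$$

Hence all gates are satisfied. ∎

We can now prove the first main result.

**Theorem 10.** *Given rational $A$, $Q$ and $\varepsilon>0$ with $L_A$ stable, finding an $\varepsilon$-solution of SDCP($L_A+Q$) is PPAD-complete. The same holds for stable Stein maps.*

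*Hardness holds for $\varepsilon=10^{-7}n^{-5}$ and polynomially bounded half-integer data, with all eigenvalues of $A$ equal to $1/2$ in the Lyapunov case and to $0$ in the Stein case.*

*Proof.* Construction 1 takes polynomial time. Since $A=\frac12I+\sum_{j\ge1}(-B)^j$ in the Lyapunov case, its data have the stated form. Hardness follows from Lemmas 2, 3 and 9.

For membership, note that stability can be tested in polynomial time. Let $L$ be either stable map, let $T=L^{-1}$, and let $Y\succeq0$. In the Stein case, $T(Y)=\sum_{j\ge0}A^jY(A^j)^T$ gives $\langle Y,T(Y)\rangle\ge\|Y\|_F^2$. In the Lyapunov case,

$$\langle Y,T(Y)\rangle=\int_0^\infty\|Y^{1/2}e^{-tA}Y^{1/2}\|_F^2\,dt\ge\frac{\|Y\|^2}{12\|A\|},$$

because $\|e^{-tA}-I\|\le1/2$ for $t\le1/(3\|A\|)$. In both cases $\langle Y,T(Y)\rangle\ge c\|Y\|_F^2$ for a rational $c>0$ computable in polynomial time.

Assume $\varepsilon\le1$, and let $\|T\|$ be the norm induced by $\|\cdot\|_F$. Choose an integer $\rho>(\|T(Q)\|_F+1+\|T\|)/c$ of polynomial length. Let $\Pi$ be projection onto $\{Y\succeq0:\|Y\|_F\le\rho\}$, which is $[\cdot]_+$ followed by radial truncation. Lemma 8(ii) applies to

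$$Y\mapsto\Pi(Y-T(Y-Q))$$

on the cube of symmetric matrices with entries in $[-\rho,\rho]$. It provides $Y$ whose image $Z$ satisfies $\|Y-Z\|_F\le\varepsilon$.

Put $X=T(Y-Q)$. The projection inequality at the point $0$ gives $\langle X,Z\rangle\le\langle Y-Z,Z\rangle$. Hence

$$c\|Z\|_F^2\le\langle T(Z),Z\rangle\le\big(\|T(Q)\|_F+(1+\|T\|)\varepsilon\big)\|Z\|_F.$$

Thus $\|Z\|_F<\rho$ and $Z=[Y-X]_+$. Since $Y=L(X)+Q$, formula (2) gives $R(X)=Y-Z$. ∎

The second main result shows that good conditioning does not remove the difficulty. Let $\mathcal P_\delta$ be the class of maps that have the order P-property and the absolute modulus $\alpha$ of Lemma 6, are 4-Lipschitz, and differ from a monotone linear map by a $\delta$-Lipschitz map. Lipschitz constants here refer to the spectral norm.

**Theorem 11.** *For every $\delta\in(0,\delta_0]$ there is $\varepsilon>0$, independent of $n$, such that the following hold.*

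(i) *Finding an $\varepsilon$-solution is PPAD-hard for rational affine $F\in\mathcal P_\delta$, even if $F+\delta\,\mathrm{id}$ is monotone and $\|F(0)\|$ is bounded in terms of $\delta$ alone.*

(ii) *A randomized algorithm that accesses $F$ through its values and finds an $\varepsilon$-solution with probability $2/3$ for every solvable $F\in\mathcal P_\delta$ needs $2^{\Omega(n)}$ evaluations, for $n$ divisible by 8.*

(iii) *From a rational three-player game one can construct, in polynomial time, an affine $F\in\mathcal P_\delta$ and a rational affine map taking its solution set onto the set of Nash equilibria.*

*Proof.* We use Construction 5 with Lemmas 6 and 7, and take the smaller of the tolerances obtained in (i) and (ii).

(i) Take $g(v,t)=\mathbf 1-Mv$ with $M$ admissible. This map is 10-Lipschitz in both norms, and $\pi(\mathbf 1-Mv)=[\mathbf 1-Mv]_+$ for $v\ge0$. With $\eta=1/200$, every $\varepsilon$-solution yields a solution of (6). The bound on $F(0)$ follows from (15).

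(ii) Take $g(v,t)=f(\pi(v))$, with $f$ as in Lemma 8(iii), and let $\eta=\eta_*/\lambda_*$. The problem is solvable by Brouwer's theorem and Lemma 7(i). Each evaluation of $F$ costs one evaluation of $f$. One further evaluation converts an $\varepsilon$-solution into a point with $\|v-f(v)\|_\infty\le\eta_*$.

(iii) Take $g(v,t)=v+h(v,t)$ with $h$ affine. In the variables $t=\sqrt v$, equation (14) says that

$$t_j>0\Rightarrow h_j\ge0,\qquad t_j<1\Rightarrow h_j\le0. \tag{17}$$

The choice $h_l=(t_j+t_k)/2-t_l$ forces $t_l=(t_j+t_k)/2$, and then $t_jt_k=2v_l-(v_j+v_k)/2$. With auxiliary variables, we may thus let the $h_j$ be arbitrary quadratic polynomials in $t$.

Players with a single strategy can be eliminated. For every other player $P$, introduce a weight $t_j$ for each pure strategy $j$ and one more variable $t_P$. The payoff $u_j(t)$ of strategy $j$ has degree at most two in the opponents' weights. After a positive affine rescaling it lies in $(0,1)$ on the whole cube. Put

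$$h_j=u_j(t)-t_P,\qquad h_P=\sum_{j\in P}t_j-1.$$

If $t_P=0$, then (17) makes all weights of $P$ equal to 1, so $h_P>0$. If $t_P=1$, they all equal 0, so $h_P<0$. Both cases contradict (17), and hence the weights sum to one.

If $t_j>0$ and $k\ne j$ is another strategy of $P$, then $u_j\ge t_P\ge u_k$. Thus the weights form an equilibrium. Conversely, every equilibrium satisfies (17) with $t_P=\max_{j\in P}u_j$. ∎

By part (iii), exact solution is at least as hard as the exact three-player Nash problem, which is FIXP-complete [17].

## 4. Examples for Descent Methods

*4.1. Arbitrary Merit Functions.* Fix $A$, and let $\Omega$ be $S^n$ or $S^n_+$. A *merit family* is a continuous function $\Psi:\Omega\times S^n\to[0,\infty)$ such that $\Psi(X,Q)=0$ exactly when $X$ solves SDCP($L_A+Q$). It may depend on $A$ in any way.

The map $L_A$ is monotone exactly when $A+A^T\succeq0$. Gowda and Song [7] showed that, among stable Lyapunov maps, this condition characterizes uniqueness for all $Q$. It also marks the limit of merit function descent.

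**Theorem 12.** *If $A+A^T\not\succeq0$, then every merit family has, for some $Q$, a local minimizer on $\Omega$ that is not a solution. If $A+A^T\succeq0$, the Fischer–Burmeister family on $S^n$ has none.*

*Proof.* The second assertion follows from Tseng's theorem [3] that unconstrained stationary points of this function solve differentiable monotone problems.

For the first, choose a unit vector $v$ with $v^TAv<0$. Put $P=I-vv^T$ and $Q_c=P-cvv^T$ for $c\ge0$. Let $X$ solve the problem for $Q_c$, and write $\xi=v^TXv\ge0$.

Multiplying $X(L_A(X)+Q_c)=0$ on the right by $P$ gives $XP=O(\|X\|^2)$. Hence $X=\xi vv^T+O(\|X\|^2)$, and

$$0=v^TX(L_A(X)+Q_c)v=2\xi^2v^TAv-c\xi+O(\|X\|^3),$$

with constants independent of $c$. So there is $\rho>0$ such that no solution has $0<\|X\|\le\rho$, for any $c\ge0$. The point $X=0$ is a solution only for $c=0$.

By continuity, for small $c>0$,

$$\Psi(0,Q_c)<\min\{\Psi(X,Q_c):X\in\Omega,\ \|X\|=\rho\}.$$

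A minimizer over $\Omega\cap\{\|X\|\le\rho\}$ is then a local minimizer on $\Omega$, and it is not a solution. ∎

For example, the theorem applies to $A=\begin{pmatrix}1&4\\0&1\end{pmatrix}$, although $L_A$ has the P-property and every $Q$ admits a solution.

*4.2. The Feasible Trust-Region-Type Method.* Put

$$\Phi_\mu(X)=X+F(X)-(X^2+F(X)^2+2\mu^2I)^{1/2},\qquad H_\mu=\|\Phi_\mu\|_F^2.$$

Algorithm 1 of [1] computes steps from

$$\min_{X+\Delta\succeq0}\ \tfrac12c\|\Delta\|_F^2+\|\Phi_\mu(X)+D\Phi_\mu(X)\Delta\|_F^2,\qquad c\ge c_{\min}>0, \tag{18}$$

and its accepted steps do not increase $H_\mu$. Write $\sigma$ for the parameter called $\varepsilon$ there. The initial smoothing parameter satisfies $\mu_0\le\sigma^2H_0(X^0)$, and it is first reduced when

$$\|\Phi_0(X)\|_F\le\max\{\eta\|\Phi_0(X^0)\|_F,\ \sigma^{-1}\|\Phi_0(X)-\Phi_{\mu_0}(X)\|_F\}. \tag{19}$$

Equation (53) of [1] replaces stationarity over the cone by a vanishing gradient. The conclusion drawn from it fails even under that paper's standing monotonicity assumption.

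**Theorem 13.** *There is a strongly monotone affine $F:S^2\to S^2$ for which $H_0$ has a strict local minimizer $\bar X$ on $S^2_+$ with $H_0(\bar X)>0$. For fixed $\eta\in(0,1)$ and $c_{\min}>0$, all sufficiently small $\sigma$, and all $X^0\succeq0$ near $\bar X$, the iterates remain in a compact set containing no solution.*

*Proof.* Let $\psi(X,Y)=\|X+Y-(X^2+Y^2)^{1/2}\|_F^2$, and consider

$$\bar X=\begin{pmatrix}3&0\\0&0\end{pmatrix},\qquad Y=\begin{pmatrix}4&\theta\\\theta&y\end{pmatrix}$$

with $\theta$ small and $y$ near 3. The function $\psi$ is analytic near these pairs. Put $z=1/(5+y)$. The $(1,1)$, $(1,2)$ and $(2,2)$ entries of $(\bar X^2+Y^2)^{1/2}$ are

$$5+\tfrac1{10}z(2-z)\theta^2+O(\theta^4),\qquad(1-z)\theta+O(\theta^3),\qquad y+O(\theta^2).$$

Therefore

$$\psi(\bar X,Y)=4+b(y)\theta^2+O(\theta^4),\qquad b(y)=\tfrac45(3z^2-z).$$

At $y=3$, both $b'=\frac45z^2(1-6z)$ and $b''=\frac85z^3(9z-1)$ are positive. Let $\bar Y$ be the matrix with $y=3$ and small $\theta\ne0$. At $(\bar X,\bar Y)$, the derivatives $\psi_y$ and $\psi_{yy}$ are positive and of exact order $\theta^2$.

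Write $E_{ii}=e_ie_i^T$. On the plane $\mathcal T=\{\Delta:\Delta_{22}=0\}$ set $\ell(\Delta)=-D\psi[\Delta,\Delta]/\psi_y$, where $D\psi[\Delta,\Delta]$ is the first derivative in the direction $(\Delta,\Delta)$. Define

$$L(\Delta+tE_{22})=\Delta+(\ell(\Delta)+\kappa t)E_{22},\qquad F(X)=\bar Y+L(X-\bar X).$$

For large $\kappa$ this map is strongly monotone. By the choice of $\ell$, $\nabla H_0(\bar X)=\gamma E_{22}$, where $\gamma\to+\infty$ as $\kappa\to\infty$.

The Hessian form $q$ of $H_0$ on $\mathcal T$ does not depend on $\kappa$. As $\theta\to0$, $D\psi[E_{11},E_{11}]\to12/5$, so $|\ell(E_{11})|$ has exact order $\theta^{-2}$. The mixed derivative of $\psi$ in $y$ and in the direction $(E_{11},E_{11})$ is even in $\theta$ and vanishes at $\theta=0$, so it is $O(\theta^2)$. Consequently,

$$q(E_{11})=\psi_{yy}\,\ell(E_{11})^2+O(1)>0$$

for small $\theta$, which we now fix.

Near $\bar X$, the cone consists of the matrices

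$$\begin{pmatrix}3+r&s\\s&s^2/(3+r)+t\end{pmatrix},\qquad t\ge0.$$

At the origin of these coordinates, $H_0$ has derivative $\gamma$ in $t$ and zero gradient in $(r,s)$. Its Hessian form in $(r,s)$ is $q+\frac23\gamma s^2$, which is positive definite for large $\kappa$. Thus $\bar X$ is a strict local minimizer, with $H_0(\bar X)$ close to 4.

Choose $\rho>0$ such that, on $\mathcal B=\{X\succeq0:\|X-\bar X\|_F\le\rho\}$, we have $X^2+F(X)^2\succ0$ and $\bar X$ is the only minimizer of $H_0$. Comparison with $\Delta=0$ in (18), together with $\Delta_{22}\ge-X_{22}$, gives

$$\tfrac12c_{\min}\|\Delta\|_F^2\le\gamma X_{22}+\|\nabla H_\mu(X)-\gamma E_{22}\|_F\|\Delta\|_F.$$

Hence there is $\rho'\in(0,\rho/2)$ such that $\|\Delta\|_F\le\rho/2$ whenever $\|X-\bar X\|_F\le\rho'$ and $\mu\le\rho'$.

For small $\sigma$ and $X^0$ near $\bar X$, the function $H_{\mu_0}$ exceeds $H_{\mu_0}(X^0)$ on the part of $\mathcal B$ where $\|X-\bar X\|_F\ge\rho'$. So the iterates stay within $\rho'$ of $\bar X$ as long as $\mu=\mu_0$.

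On $\mathcal B$, the left side of (19) is at least $\|\Phi_0(\bar X)\|_F$. This exceeds the first term on the right when $X^0$ is near $\bar X$. It also exceeds the second, which is at most $2\mu_0/\sigma=O(\sigma)$. Thus $\mu$ is never reduced, and the iterates remain in $\mathcal B$. ∎

## 5. Conclusion

On the semidefinite cone, the P-property of a linear map guarantees a solution, but finding one is PPAD-hard. This holds for stable Lyapunov and Stein maps, and for well-conditioned order-P maps arbitrarily close to monotone ones. Our reductions do not produce maps that are uniquely solvable for every constant term. The complexity of that class, which contains the P-matrix linear complementarity problem, is left open.
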